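# Oscillators that need a quorum to synchronize on undirected temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many oscillators does it take to synchronize? On undirected networks that are static, or whose Laplacians commute at different times, two suffice whenever any number does. Here, we show that on general undirected temporal networks the answer can be any number. We consider identical limit-cycle oscillators on networks that are prescribed in advance and may be switched off, and synchronization means linear stability. For each $q\ge3$, we construct a six-dimensional oscillator, with cubic dynamics and linear coupling, such that any group of at least $q$ is synchronized by a suitable periodic network with nonnegative weights. No smaller group is synchronized by any undirected network, whatever its strength or time dependence. The master stability function of these oscillators is positive at every nonzero real argument. For bounded coupling budgets, the effect persists on open sets of oscillator models. For Benjamin–Feir unstable Stuart–Landau oscillators, by contrast, the least total nonnegative coupling needed by $n$ oscillators is exactly that of a pair, a factor $n-1$ below the static optimum.

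## I. Introduction

Much of what we know about large oscillator networks comes from small ones. The master stability function reduces a static network to independent perturbation modes [1]. In an undirected network, each mode behaves like a single coupled pair, and three oscillators suffice to probe the modes of directed networks [2].

The main theories of temporal networks [3] rest on similar reductions. Rapidly switching networks are compared with their static averages [4–7]. At other switching rates, the modes still decouple if the Laplacians commute [8,9]. Zhang and Strogatz used commutative networks to synchronize oscillators on a budget too small for any static network [10]. Recently, Jeter *et al.* derived a switching-dependent master stability function for saddle-focus oscillators, again for Laplacians with a common eigenbasis [11].

Less is known when the Laplacians do not commute. Amritkar and Hu found that noncommutativity can improve stability [12], and del Genio *et al.* derived variational equations that account for rotating eigenvectors [13]. Reference [10] asks whether noncommuting Laplacians can improve on its design, and whether optimal temporal networks exist. A more basic question appears not to have been raised. Can a group of oscillators be synchronized when no smaller group can, and how large might that group have to be?

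In this Article, we call the smallest synchronizable group size the *quorum*. For linear stability on undirected, open-loop networks, we show that every quorum $q\ge2$ occurs within one family of six-dimensional oscillators. Thus, no experiment on a bounded number of oscillators can establish that synchronization on such networks is impossible. Unlike in dynamical quorum sensing [14], where a denser population strengthens the effective coupling, no amount of coupling can replace a missing oscillator. We also prove a version for bounded budgets that survives perturbations of the model. Along the way, we find the exact minimum budget, over undirected networks with nonnegative weights, for the Stuart–Landau system of Ref. [10].

## II. Budgets and quorums

We consider the equations

$$\dot{\mathbf x}_j=\mathbf F(\mathbf x_j)-\sigma\sum_{k=1}^nL_{jk}(t)\mathbf H(\mathbf x_k),\qquad j=1,\dots,n, \tag{1}$$

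with $\mathbf F$ and $\mathbf H$ continuously differentiable and $n\ge2$. An isolated oscillator has a stable limit cycle $\mathbf s(t)$ of period $T$. That is, its monodromy matrix $M$ has a simple eigenvalue $1$, and all other eigenvalues lie inside the unit circle.

The Laplacian $L(t)$ is symmetric, piecewise continuous, and prescribed in advance. Edge weights are nonnegative unless stated otherwise. We require $\operatorname{tr}L(t)\le n-1$ and call $B=\sigma(n-1)$ the *total budget*. Reference [10] imposes equality, which would force a two-node network to be static. We allow part or all of the budget to go unspent.

Put $N=n-1$. Let $X(t)$ be the $N\times N$ matrix of $\sigma L(t)$ in a fixed orthonormal basis of the zero-sum vectors, so that $0\preceq X\preceq BI$. Transverse perturbations obey

$$\dot{\boldsymbol\delta}=\big[I\otimes J\mathbf F(\mathbf s)-X(t)\otimes J\mathbf H(\mathbf s)\big]\boldsymbol\delta, \tag{2}$$

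where $J$ denotes the Jacobian. The network *synchronizes* if every solution of Eq. (2) tends to zero. The master stability function $\Lambda(\alpha)$ is the largest Lyapunov exponent for $X=\alpha I$.

Let $B_n$ be the infimum of the total budgets of synchronizing networks on $n$ nodes, with $B_n=\infty$ if there are none. The quorum $q$ is the least $n$ with $B_n<\infty$.

**Proposition 1.** *For any oscillator with a stable limit cycle, $B_2\ge B_3\ge B_4\ge\cdots$. If a commutative network of any size synchronizes with total budget $B$, then $B_2\le B$.*

For the second claim, diagonalize all the $X(t)$ in one basis. Any one eigenvalue $\alpha(t)\in[0,B]$ gives the variational equation of a pair joined by an edge of strength $\alpha(t)/2$.

For the first claim, we use alternating projections, as in gossip algorithms [15]. Take a synchronizing network on $n$ nodes, and run it for a time $kT$ on an $n$-element subset $S$ of $n+1$ nodes. Let $P_S$ be the orthogonal projection that averages the coordinates in $S$ and fixes the remaining one. Perturbations in the kernel of $P_S$ decay, while those in its range evolve freely. As $k\to\infty$, the propagator therefore tends to $P_S\otimes\Pi$, where $\Pi=\lim M^k$ is a projection.

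Now alternate between $S=\{1,\dots,n\}$ and $S'=\{2,\dots,n+1\}$. The monodromy matrix tends to $P_{S'}P_S\otimes\Pi$. Only constant vectors are fixed by both $P_S$ and $P_{S'}$, so $P_{S'}P_S$ has norm less than one on zero-sum vectors. For large $k$, the new network synchronizes with the same total budget. ∎

Hence every group at or above the quorum can be synchronized, and a quorum above two requires noncommuting Laplacians.

For some oscillators the pair determines every $B_n$. Consider the Stuart–Landau system of Refs. [6,10], with $\mathbf F(Z)=Z-(1+ic_2)|Z|^2Z$ and $\mathbf H(Z)=(1+ic_1)Z$. In the Benjamin–Feir unstable regime, $p=-(1+c_1c_2)>0$, static modes are stable exactly above $\sigma_c=2p/(1+c_1^2)$. Static networks thus need a total budget above $(n-1)\sigma_c$.

**Proposition 2.** *For Stuart–Landau oscillators with $p>0$, we have $B_n=\sigma_c$ for every $n\ge2$.*

A static pair and Proposition 1 give $B_n\le\sigma_c$. For the converse, the amplitude and phase perturbations satisfy

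$$\dot\rho=-2\rho-X\rho+c_1X\theta,\qquad \dot\theta=-2c_2\rho-c_1X\rho-X\theta .$$

Set $\psi=\theta-c_2\rho$, $\gamma=1+c_2^2$, and $w=p\psi-c_1\gamma\rho$. Then $\dot\psi=Xw$ and $\dot\rho=(c_1/p)Xw-2(I-X/\sigma_c)\rho$. This gives a Chetaev-type identity,

$$\frac12\frac{d}{dt}\big(|\psi|^2-\gamma|\rho|^2\big)=\frac1p\,w^\intercal Xw+2\gamma\,\rho^\intercal(I-X/\sigma_c)\rho .$$

If $B\le\sigma_c$, the right side is nonnegative. A solution with $\rho(0)=0$ and $\psi(0)\neq0$ then cannot decay. ∎

The networks obtained here put the whole budget on one edge at a time, so they also satisfy the exact normalization of Ref. [10]. For $c_1=-1.8$, $c_2=4$, and $n=11$, that paper synchronizes at $\sigma=2.9$. The exact infimum is $\sigma_c/10\approx0.292$.

## III. Oscillators with a prescribed quorum

To obtain a quorum above two, we attach two damped resonators $u_j,v_j\in\mathbb C$ to a self-sustained oscillator $Z_j\in\mathbb C$:

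$$\begin{aligned}
\dot Z_j&=(1-|Z_j|^2)Z_j+iZ_j\Big\{1+\epsilon\operatorname{Im}\big[(1-ib)\bar Z_j\big(Z_j-\tfrac23u_j-\tfrac13v_j\big)\big]\Big\},\\
\dot u_j&=iu_j+Z_j-u_j-i\sigma\sum_kL_{jk}(t)u_k,\\
\dot v_j&=iv_j+Z_j-v_j+2i\sigma\sum_kL_{jk}(t)v_k .
\end{aligned}\tag{3}$$

The oscillator drives the resonators, and they weakly shift its frequency. Nodes interact reactively through $\mathbf H=(0,iu,-2iv)$. We assume $0<b\le2$ and $0<\epsilon\le1/40$ throughout.

The limit cycle is $Z=u=v=e^{it}$. Write $Z=e^{it}(1+\rho+i\phi)$, $u=e^{it}(1+i\zeta_1)$, and $v=e^{it}(1+i\zeta_2)$. With $(m_1,m_2)=(\frac23,\frac13)$ and $(h_1,h_2)=(1,-2)$, Eq. (2) becomes

$$\begin{aligned}
\dot\rho&=-2\rho,\\
\dot\phi&=\epsilon\operatorname{Re}\big[(1-ib)\big(\phi-i\rho-\textstyle\sum_am_a\zeta_a\big)\big],\\
\dot\zeta_a&=\phi-i\rho-\zeta_a-ih_aX(t)\zeta_a,\qquad a=1,2 .
\end{aligned}\tag{4}$$

Here $\rho,\phi\in\mathbb R^N$ and $\zeta_a\in\mathbb C^N$, and real parts are taken entry by entry. The exponents of an isolated oscillator are $0,-(1-\epsilon),-1,-1,-1,-2$, so the cycle is stable. When $X=0$ and $\rho=0$, the asymptotic phase

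$$\psi=\phi+\frac{\epsilon}{1-\epsilon}\operatorname{Re}\big[(1-ib)\big(\phi-\textstyle\sum_am_a\zeta_a\big)\big] \tag{5}$$

is conserved, and $\phi,\zeta_1,\zeta_2$ all converge to it.

**Theorem 3.** *Consider $n\ge2$ oscillators governed by Eq. (3).*

*(a) If $b\le(1-40\epsilon)\tan\frac{\pi}{3(n-1)}$, then no undirected temporal network synchronizes them, even with unlimited weights of either sign. Every periodic network that is not almost everywhere zero has a positive transverse Lyapunov exponent. In particular, $\Lambda(\alpha)>0$ for all real $\alpha\ne0$.*

*(b) If $b>\tan\frac{\pi}{3(n-1)}$, then some periodic undirected network with bounded nonnegative weights synchronizes them exponentially.*

The quorum is two for $b>\sqrt3$. For any $q\ge3$, it is exactly $q$ when

$$\tan\frac{\pi}{3(q-1)}<b\le(1-40\epsilon)\tan\frac{\pi}{3(q-2)}, \tag{6}$$

and this interval is nonempty for small $\epsilon$. For example, $(b,\epsilon)=(1,0.01)$ gives $q=3$. With $(b,\epsilon)=(0.11,0.001)$, eleven oscillators can be synchronized but ten cannot. In either case, no commutative network of any size works.

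The mechanism is a determinant constraint. Let $W_a(t,t')$ be the propagator of $\dot\zeta=-ih_aX(t)\zeta$. It is unitary, and Liouville's formula gives

$$(\det W_1)^2\det W_2=1 . \tag{7}$$

By Eq. (5), rotating every resonator mode through a small positive angle $\beta$ would pull the phases together. However, Eq. (7) permits such a rotation only when $3N\beta$ is a multiple of $2\pi$. In a small group, the smallest permitted angle is already too large. The next two sections turn this intuition into a proof.

## IV. Why small groups cannot synchronize

To prove Theorem 3(a), we show that a certain $N$-dimensional volume of phase perturbations stays bounded away from zero.

We first need a discrete Wirtinger-type inequality (compare Ref. [16]). If $m\ge3$ and $x_1+\dots+x_m\in2\pi\mathbb Z$, then

$$\sum_j\sin x_j\le\cot\frac\pi m\,\sum_j(1-\cos x_j). \tag{8}$$

To see this, put $z_0=1$ and $z_j=z_{j-1}e^{i(x_j-\pi/m)}$, so that $z_m=-z_0$. The shift $U:(z_0,\dots,z_{m-1})\mapsto(z_1,\dots,z_{m-1},-z_0)$ is unitary with $U^m=-I$. Its eigenvalues therefore have real part at most $\cos(\pi/m)$. Hence

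$$\sum_j\cos(x_j-\pi/m)=\operatorname{Re}(z^*Uz)\le m\cos(\pi/m),$$

which rearranges to Eq. (8).

By Eq. (7), we may apply Eq. (8) to the $3N$ eigenvalues $e^{ix_j}$ of $W_1\oplus W_1\oplus W_2$. Note that $\operatorname{Re}[(1-ib)(1-e^{ix})]=1-\cos x-b\sin x$ and $|1-e^{ix}|^2=2(1-\cos x)$. The hypothesis of (a) says that $1-b\cot\frac{\pi}{3N}\ge40\epsilon$. We obtain

$$\sum_am_a\operatorname{Re}\big[(1-ib)\operatorname{tr}(I-W_a)\big]\ge20\epsilon\sum_am_a\|I-W_a\|_F^2 . \tag{9}$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will denote the operator norm. The hypothesis also gives $b<\sqrt3$, so $|1-ib|\le2$.

Next, consider the $N$ solutions of Eq. (4) that start from $\rho=0$ and $\phi=\zeta_1=\zeta_2=\mathbf e_k$, where the $\mathbf e_k$ are the standard basis vectors. Collect their $\phi$ components as the columns of a real matrix $\Phi(t)$. For $t<0$, set $X=0$ and $\Phi=I$. The matrix of their $\zeta_a$ components is then

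$$\int_0^\infty e^{-\tau}\,W_a(t,t-\tau)\Phi(t-\tau)\,d\tau .$$

Write $\langle\,\cdot\,\rangle=\sum_am_a\int_0^\infty e^{-\tau}(\cdot)\,d\tau$ and $W=W_a(t,t-\tau)$, and define

$$D=I-W,\qquad K=I-\Phi(t-\tau)\Phi(t)^{-1},\qquad E=\dot\Phi\,\Phi^{-1}.$$

The phase equation now reads

$$E=\epsilon\operatorname{Re}\big[(1-ib)\langle I-W(I-K)\rangle\big]=\epsilon\operatorname{Re}\big[(1-ib)\langle D+WK\rangle\big]. \tag{10}$$

Equation (9) controls the term $D$. It remains to bound the term $K$, which describes the drift of the phases over the memory time of the resonators.

The matrix $E$ is continuous and vanishes for $t\le0$. As long as $\|E\|\le1/4$, the matrix $\Phi$ stays invertible and $\|\Phi(t-\tau)\Phi(t)^{-1}\|\le e^{\tau/4}$. Equation (10) then gives

$$\|E\|\le2\epsilon\big(1+\tfrac43\big)<\tfrac18 .$$

By continuity, these bounds hold for all time, however large $X$ is. Moreover,

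$$K=\int_0^\tau E(t-\tau')\,\Phi(t-\tau')\Phi(t)^{-1}\,d\tau' . \tag{11}$$

In particular, $\|\langle K\rangle\|\le\langle e^{\tau/4}-1\rangle=1/3$.

Fix a final time $t_1$ and define $\|Y\|_*^2=\int_0^{t_1}\langle\|Y\|_F^2\rangle\,dt$. For each $\tau$, Minkowski's inequality and Eq. (11) bound the $L^2(0,t_1)$ norm of $\|K\|_F$ by $4(e^{\tau/4}-1)\|E\|_*$. Since $\langle16(e^{\tau/4}-1)^2\rangle=16/3$, we get $\|K\|_*\le\frac52\|E\|_*$. Equation (10) gives $\|E\|_*\le2\epsilon(\|D\|_*+\|K\|_*)$. For $\epsilon\le1/40$, these two bounds imply

$$\|E\|_*\le\tfrac{12}{5}\epsilon\|D\|_*,\qquad \|K\|_*\le6\epsilon\|D\|_* . \tag{12}$$

We now estimate $V=\ln\det\Phi(t_1)=\int_0^{t_1}\operatorname{tr}E\,dt$. Substitute $WK=K-DK$ into Eq. (10), and recall that $K$ is real. Equation (9) and the Cauchy–Schwarz inequality give

$$\frac V\epsilon\ge20\epsilon\|D\|_*^2-2\|D\|_*\|K\|_*+\int_0^{t_1}\operatorname{tr}\langle K\rangle\,dt . \tag{13}$$

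To handle the last term, differentiate $I-\langle K\rangle=\int_{-\infty}^te^{-(t-t')}\Phi(t')\,dt'\;\Phi(t)^{-1}$. The result is

$$\frac{d}{dt}\langle K\rangle=-\langle K\rangle+E-\langle K\rangle E .$$

Since $\langle K\rangle$ vanishes at $t=0$, taking traces and integrating gives

$$\int_0^{t_1}\operatorname{tr}\langle K\rangle\,dt\ge V-\|K\|_*\|E\|_*-N/3 .$$

By Eq. (12), $2\|D\|_*\|K\|_*+\|K\|_*\|E\|_*\le13\epsilon\|D\|_*^2$. Thus Eq. (13) yields $(1-\epsilon)V\ge7\epsilon^2\|D\|_*^2-\epsilon N/3$, and so

$$\ln\det\Phi(t_1)\ge7\epsilon^2\|D\|_*^2-\epsilon N . \tag{14}$$

It follows that $\det\Phi\ge e^{-\epsilon N}$ at all times, so the network does not synchronize. The argument used neither the size nor the sign of the weights.

Finally, suppose $X$ is periodic and not almost everywhere zero. Then $W_1(t,t')\neq I$ on an open set of pairs $t>t'>0$, and the same values recur in every period. Hence $\|D\|_*^2$ grows at least linearly in $t_1$, and $\det\Phi$ grows exponentially. Taking $X=\alpha I$ gives $\Lambda(\alpha)>0$. ∎

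## V. Designing networks that synchronize a quorum

To prove Theorem 3(b), we realize the smallest rotation permitted by Eq. (7), namely $\beta=2\pi/(3N)$. Each period of the network consists of a burst of short pulses followed by a rest.

Let $S$ be any real symmetric $N\times N$ matrix. For a large integer $k$, the matrix $S+2\pi kI$ represents a Laplacian with positive weights, because adding $2\pi kI$ adds $2\pi k/n$ to every edge. Apply $X=(S+2\pi kI)/\tau_p$ for a time $\tau_p$. As $\tau_p\to0$, the propagator of Eq. (4) tends to the map that fixes $\rho$ and $\phi$ and acts on $(\zeta_1,\zeta_2)$ by

$$g(S)=\big(e^{-iS},\,e^{2iS}\big).$$

Since $g(-S)=g(S)^{-1}$, the finite products of these maps form a group. We show that it contains $(e^{i\beta}I,e^{i\beta}I)$.

First, we move the second resonator alone by means of a spin echo [17]. For $j<N$, put $\Sigma_j=\mathbf e_j\mathbf e_{j+1}^\intercal+\mathbf e_{j+1}\mathbf e_j^\intercal$. We have $g(\pi\mathbf e_j\mathbf e_j^\intercal)=(I-2\mathbf e_j\mathbf e_j^\intercal,\,I)$, and the first component anticommutes with $\Sigma_j$. Therefore

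$$\big[g(\pi\mathbf e_j\mathbf e_j^\intercal)\,g(x\Sigma_j)\big]^2=\big(I,\,e^{4ix\Sigma_j}\big). \tag{15}$$

At $x=\pi/8$, the second component exchanges $\mathbf e_j$ and $\mathbf e_{j+1}$, up to a factor $i$, and fixes the other basis vectors. The product over $j=1,\dots,N-1$ is a pair $(I,P)$, where $P$ sends each $\mathbf e_j$ to a multiple of $\mathbf e_{j+1}$, with indices modulo $N$.

Second, we use Weyl's clock-and-shift relation, familiar from determinant obstructions for almost commuting unitaries [18]. The pulse $S=\frac\pi N\operatorname{diag}(1,\dots,N)$ has second component $Q=\operatorname{diag}(e^{2\pi ij/N})$, and $QP=e^{2\pi i/N}PQ$. The group commutator of this pulse with $(I,P)$ is therefore $(I,e^{3i\beta}I)$. Multiplying by $g(-\beta I)$ gives $(e^{i\beta}I,e^{i\beta}I)$, as required.

After this burst, set $X=0$ for a time $\tau_r$, and then repeat. The variable $\rho$ decays on its own, so it suffices to examine the monodromy matrix on $\rho=0$. As $\tau_r\to\infty$, the propagator of the rest tends to the projection $(\phi,\zeta_1,\zeta_2)\mapsto(\psi,\psi,\psi)$. The limiting burst sends $(\psi,\psi,\psi)$ to $(\psi,e^{i\beta}\psi,e^{i\beta}\psi)$. By Eq. (5), the eigenvalues of the limiting monodromy matrix are thus $0$ and

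$$\mu=1+\frac{\epsilon}{1-\epsilon}(1-\cos\beta-b\sin\beta)=1-\frac{\epsilon\sin\beta}{1-\epsilon}\Big(b-\tan\frac{\pi}{3N}\Big). \tag{16}$$

Under the hypothesis of (b), $0<\mu<1$. By continuity, all transverse multipliers lie inside the unit circle for some $\tau_p>0$ and $\tau_r<\infty$. This network has a finite budget and synchronizes exponentially. ∎

For three oscillators, two graphs are enough. Their time-integrated strengths on the edges $(12,13,23)$ are

$$\Big(\frac\pi2,\,0,\,0\Big)\qquad\text{and}\qquad\pi\Big(\frac5{18},\ \frac5{18}+\frac{\sqrt3}{12},\ \frac5{18}-\frac{\sqrt3}{12}\Big).$$

In the basis $(1,-1,0)/\sqrt2$, $(1,1,-2)/\sqrt6$, these are $S=\pi\mathbf e_1\mathbf e_1^\intercal$ and $S=\frac{5\pi}6I+\frac\pi4\Sigma_1$. By Eq. (15), alternating them twice gives $(e^{i\pi/3}I,e^{i\pi/3}I)$. This four-pulse burst works whenever $b>1/\sqrt3$.

## VI. Persistence under bounded budgets

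Equation (9) relies on an exact match between the weights $m_a$ and the coupling constants $h_a$. We now show that no such tuning is needed when the budget is bounded.

**Theorem 4.** *For each $q\ge3$ there is a finite $B^*$ with the following property. For every finite $B$, there is a nonempty $C^1$-open set of pairs $(\mathbf F,\mathbf H)$ on $\mathbb R^6$, each with a stable limit cycle, for which $B_q\le B^*$ and $B_{q-1}\ge B$.*

Thus, on an open set of models, removing one oscillator raises the required budget by a factor as large as we please.

To prove this, fix $b$ and $\epsilon$ satisfying Eq. (6). Let $B^*$ be the budget of a network on $q$ nodes given by Theorem 3(b). Write Eq. (4) as $\dot{\boldsymbol\delta}=[I\otimes A-X\otimes G]\boldsymbol\delta$, with constant real $6\times6$ matrices $A$ and $G$. Then $\Pi=\lim_{t\to\infty}e^{tA}=\xi\ell$. Here $\xi$ is the vector $(\phi,\rho,\zeta_1,\zeta_2)=(1,0,1,1)$, and $\ell$ is the asymptotic phase functional, which satisfies $\ell A=0$.

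We first add a weak phase repulsion. Let $\mathbf H_0$ send each point near the cycle to the point on the cycle with the same asymptotic phase [19], and cut it off smoothly elsewhere. Replacing $\mathbf H$ by $\mathbf H-\nu\mathbf H_0$, with $\nu>0$, replaces $G$ by $G-\nu\Pi$.

Now make an arbitrary small $C^1$ perturbation of both $\mathbf F$ and $\mathbf H$. The cycle persists, and its frequency and phase response curve vary continuously. Pass to the frame rotating at the new frequency. Then apply the coordinate change $I+\xi(\ell'(t)-\ell)$, where $\ell'(t)$ is the new periodic solution of the adjoint equation. The resulting coefficients satisfy

$$\ell A'(t)=0,\qquad\|A'(t)-A\|\le\eta,\qquad\|G'(t)-G+\nu\Pi\|\le\eta, \tag{17}$$

where $\eta\to0$ with the size of the perturbation. Uniform exponential stability survives small changes of the coefficients, so $B_q\le B^*$ for small $\nu$ and $\eta$.

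For the lower bound, take any network on $q-1$ nodes with total budget at most $B$. We compare the matrix solution of Sec. IV with the perturbed solution having the same initial data, which we mark by primes. Below, constants $C$ may depend on $q,b,\epsilon,B$, but not on the network, the time, $\nu$, or $\eta$.

Let $R=(R_0,R_1,R_2)$ be the matrices of $\rho,\zeta_1,\zeta_2$ components, each multiplied on the right by $\Phi^{-1}$. They solve the Riccati equations

$$\dot R_0=-2R_0-R_0E,\qquad\dot R_a=I-iR_0-R_a-ih_aXR_a-R_aE, \tag{18}$$

where $E=\epsilon\operatorname{Re}[(1-ib)(I-iR_0-\sum_am_aR_a)]$. By Sec. IV, $R_0=0$, $\|R_a\|\le4/3$, and $\|E\|\le1/8$.

Use the norm $|R|=\max(4\|R_0\|,\|R_1\|,\|R_2\|)$, in which $E$ has Lipschitz constant at most $1/16$. The terms containing $X$ generate unitary motion and do not affect this norm. The linearization of Eq. (18) about $R$ therefore contracts at a rate of at least $1-\frac14-\frac18-\frac1{12}>\frac12$.

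Let $\Psi$ be the matrix obtained by applying $\ell$ to the solution. The product $\Psi\Phi^{-1}$ is affine in $R$, and it equals $I+E/(1-\epsilon)$ on the unperturbed solution. It is therefore bounded, with bounded inverse, in a uniform neighborhood of that solution.

Put $R_*=(0,I,I)$. The perturbation adds $\nu(R_*-R')X\Psi'\Phi'^{-1}+O(\eta)$ to Eq. (18). While $\Delta=R'-R$ is small, its upper derivative thus satisfies

$$\frac{d}{dt}|\Delta|\le-\tfrac12|\Delta|+C\eta+C\nu\big(|R-R_*|+|\Delta|\big).$$

For small $\nu$, Grönwall's inequality gives

$$|\Delta(t)|\le C\big(\eta+\nu f(t)\big),\qquad f(t)=\int_0^te^{-(t-t')/4}\,|R(t')-R_*|\,dt' . \tag{19}$$

Since $f$ is bounded, $\Delta$ stays small and Eq. (19) holds for all time. Also, $I-R_a$ is the average of $D+WK$ over $\tau$. Equation (12) and Young's inequality then give $\int_0^{t_1}f^2\,dt\le C\|D\|_*^2$.

Because $\ell A=\ell A'=0$, only the coupling changes the asymptotic phases. Thus $\dot\Psi\Psi^{-1}=-X\Omega$, where $\Omega$ is a smooth function of $R$ and $G$, and likewise for the primed solution. Equation (17) gives $\Omega'=\Omega-\nu I+O(\eta+|\Delta|)$. Since $X\succeq0$, taking traces yields

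$$\frac{d}{dt}\ln\det\Psi'\ge\frac{d}{dt}\ln\det\Psi+(\nu-C\eta-C\nu f)\operatorname{tr}X .$$

Choose $\eta\le\nu/(2C)$. As $Cf\le\frac14+C^2f^2$, the last term is at least $-\nu C^2Bf^2$. Integrating and using Eq. (14), we find

$$\ln\det\Psi'(t_1)\ge(7\epsilon^2-C\nu)\|D\|_*^2-C .$$

For sufficiently small $\nu$, this is bounded below, so the network does not synchronize. Hence $B_{q-1}\ge B$ throughout a neighborhood of $(\mathbf F,\mathbf H-\nu\mathbf H_0)$. ∎

## VII. Discussion

We have shown that, on undirected open-loop networks, the number of oscillators is a resource that coupling strength cannot always replace. Each added oscillator supplies another transverse mode, and noncommuting Laplacians can share a full turn of phase among all the modes. For the oscillators satisfying Eq. (6), this makes the difference between synchronization and its impossibility. Averaging the master stability function cannot predict the effect, since that function is nowhere negative on the real line.

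These results also answer two questions of Ref. [10] in specific settings. Noncommutative networks can succeed where all commutative ones fail. For Stuart–Landau oscillators, networks with one active edge at a time come arbitrarily close to the least possible budget.

Our results concern linear stability. The designs use long periods and, in Sec. V, strong and accurately timed pulses, and we have not estimated their basins of attraction. The lower bounds do not cover directed networks or networks that respond to the oscillator states. It would be interesting to know whether arbitrarily large quorums survive in those settings, and in how few dimensions they can occur.
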